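\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning Mixtures of Unknown Poincar\'e Distributions\\ with Streaming Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider estimating the centers of a mixture of $k$ distributions in $\R^d$ from one pass over an i.i.d.\ stream, when the shapes of the components are unknown and may all differ. We assume only that each component satisfies a Poincar\'e inequality with parameter $\sigma$, as does any Gaussian with covariance at most $\sigma^2I$. For every fixed $\varepsilon>0$ and weights at least $1/\poly(k)$, we give a polynomial-time algorithm that works at center separation $O(\sigma k^{\varepsilon})$ and uses $O(dk)$ words of memory, which is the size of its output. This is the separation achieved offline by the sum-of-squares hierarchy, with memory $d^{\Omega(1/\varepsilon)}$. With quasi-polynomial time and nearly the same memory, polylogarithmic separation suffices.

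The main ingredient is a one-pass, $O(d)$-word procedure that locates one component even if the rest of the stream is arbitrary. It forms complex linear combinations of a few consecutive points, chosen so that the low-order cumulants of the noise cancel whatever their values are. We also obtain one-pass list-decodable mean estimation with error $O(\sigma\alpha^{-\varepsilon})$ and memory $O(d/\alpha)$, where $\alpha$ is the fraction of inliers.
\end{abstract}

\section{Introduction}
Streaming $k$-means is popular for two reasons: it stores little besides its $k$ centers, and its updates need no model of the clusters. Raghunathan, Krishnaswamy and Jain~\cite{RKJ} analyzed it for mixtures of spherical Gaussians. They proved that the updates converge from good seeds, and that streaming PCA supplies such seeds at separation $\sigma(k\log k)^{1/4}$. They also stressed that the updates are agnostic to the distribution, and so should apply far beyond spherical Gaussians.

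The seeding step is not agnostic. PCA finds the centers because spherical noise adds the same variance to every direction. Once the components have unknown covariances, a mixture with separation of order $\sigma\sqrt k$ can be exactly isotropic~\cite{DKPZ}. Offline, this obstacle is overcome by the sum-of-squares (SoS) hierarchy, which handles separation $\sigma k^{\varepsilon}$ for arbitrary components satisfying a Poincar\'e inequality~\cite{KS}. But its semidefinite programs have $d^{\Omega(1/\varepsilon)}$ variables. It is natural to ask whether a streaming algorithm must give up either the small separation or the freedom in the shapes. We show that it can keep both.

{\bf Our Results.} Let the mixture weights be at least $\alpha$. {\bf (a)} For every fixed $\varepsilon>0$, separation $O(\sigma\alpha^{-\varepsilon})$ suffices to learn the centers of arbitrary unknown $\sigma$-Poincar\'e components in one pass, polynomial time and $O(dk)$ words. After seeding, the error is the sum of the optimal variance term $\sigma^2dk/N$ and a term exponentially small in the separation. {\bf (b)} Separation $\sigma\,\polylog(d/\alpha)$ suffices with quasi-polynomial time and $O(dk)+d\,\polylog(d/\alpha)$ words. {\bf (c)} If only an $\alpha$ fraction of the stream is Poincar\'e, we output $O(1/\alpha)$ points, one of which is within $O(\sigma\alpha^{-\varepsilon})$ of its mean. To our knowledge, no polynomial-time algorithm with nearly linear memory was known at separation $\sigma k^{\varepsilon}$ for small $\varepsilon$, even for Gaussians with a common unknown covariance. Statistical query lower bounds for that case~\cite{DKPZ} indicate that the exponent of the running time must grow with $1/\varepsilon$, whatever the memory. Our exponent is much larger than the offline one, and we have not tried to optimize it.

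{\bf Technical Challenges.} The centers are visible only in moments of some large order $t$. In the $t$-th moment tensor the noise has Euclidean norm about $d^{t/4}$. It swamps the signal, and we cannot subtract it because we do not know it. Our first step is to replace $J$ consecutive points by $\sum_\ell c_\ell x_\ell$, where the complex numbers $c_\ell$ satisfy $\sum_\ell c_\ell=1$ and $\sum_\ell c_\ell^s=0$ for $2\le s\le J$. If all $J$ points come from one component, this keeps the mean and erases the cumulants of orders $2,\dots,J$. The higher cumulants are harmless by the Poincar\'e inequality. Such tuples have probability only $\alpha^J$, but this loss is spread over $t\gg J$ tensor indices, and the other tuples can be treated as outliers. The second difficulty is that we cannot store a tensor, or even a $d\times d$ matrix. We re-estimate each entry from fresh data whenever it is needed. This takes polynomial time only if the estimates are nested to constant depth, so every long iteration has to act on explicit vectors in $\R^d$.

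{\bf Related Work.} Spectral methods need separation about $k^{1/4}$ for spherical Gaussians~\cite{VW} and $\sqrt k$ for general shapes~\cite{AS}. Separation $k^\varepsilon$ was reached in~\cite{DKS,HL,KS}. The closest of these to our work is that of Kothari and Steinhardt~\cite{KS}, whose class of distributions we adopt. SoS certificates are now also known for all sub-Gaussian~\cite{DHPT} and log-concave~\cite{Sto} distributions. The implicit moment methods of~\cite{LL,DK} reach polylogarithmic separation in polynomial time, but need a common noise distribution that is known or can be sampled. Statistical query algorithms can be simulated in small memory~\cite{SVW}, though not time-efficiently in general. Diakonikolas, Kane, Pensia and Pittas~\cite{DKPP} gave streaming robust mean estimators for a small fraction of outliers. Our filter adapts theirs, and uses a trace inequality from~\cite{JLT}.

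Our combinations generalize the classical formula $\mathrm{He}_s(x)=\E(x+ig)^s$, in which imaginary Gaussian noise cancels known real noise. Differences of pairs were used for list decoding in~\cite{DKKPP}, and additivity of cumulants was used to remove unknown noise in~\cite{GZ}. We also borrow the ideas of starting tensor methods from data points~\cite{AGJ}, of pruning candidates by their supporting points~\cite{DKS}, and of reusing data by a union bound over transcripts~\cite{DFH}.

{\bf Paper Outline.} Section~\ref{sec:setup} fixes the model, and Section~\ref{sec:algo} states the algorithm and results. Section~\ref{sec:find} shows how to locate one center, and Section~\ref{sec:init} turns this into an initialization. Section~\ref{sec:dim} removes the dependence of the separation on $d$. Deferred proofs are in the appendices.

\section{Setup and Notation}\label{sec:setup}
A distribution $P$ on $\R^d$ is \emph{$\sigma$-Poincar\'e} if $\operatorname{Var}_Pf\le\sigma^2\E_P\|\nabla f\|^2$ for all smooth $f$. Examples include Gaussians with covariance at most $\sigma^2I$, strongly log-concave distributions, and their Lipschitz images. Bounded product distributions qualify after adding Gaussian noise~\cite{KS}. The stream consists of i.i.d.\ points from
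\begin{equation}\label{eq:mix}
Q=\sum_{i=1}^k w_iP_i,\qquad w_i\ge\alpha,\qquad P_i\text{ is $\sigma$-Poincar\'e with mean }\mu_i^\star .
\end{equation}
The algorithm knows only $k$, $\sigma$ and $\alpha\le1/2$. We write $n=d/\alpha$. Except in Theorem~\ref{thm:main} and Corollary~\ref{cor:list}, we scale so that $\sigma=1$. If $X\sim P$ is $1$-Poincar\'e with mean $\mu$ and $v$ is a unit vector, then
\begin{equation}\label{eq:basic}
\Cov X\preceq I,\qquad \E\|X-\mu\|^4\le5d^2,\qquad \Pr\big[|\ip{v}{X-\mu}|\ge s\big]\le6e^{-s}.
\end{equation}
The first two bounds follow from the definition, and the third is from~\cite{BL}. We write $Q\ge\alpha P$ for domination of measures. In that case each stream point may be regarded as drawn from $P$ with probability $\alpha$.

{\bf Center Separation.} We put $C_{ij}=\|\mu_i^\star-\mu_j^\star\|/\sigma$ and $C=\min_{i\ne j}C_{ij}$.

{\bf Memory.} As in~\cite{RKJ,DKPP}, a word holds a real number (or an $O(\log n)$-bit integer) and arithmetic has unit cost. We never pack several numbers into one word. The algorithm may draw uniform and Gaussian random numbers. Every subroutine call is cut off at its stated time bound, and uses its own block of fresh stream points and randomness.

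{\bf Tensors.} We use $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|_\op$ for the operator norm, and $\|\cdot\|_p$ for the Schatten $p$-norm. Contracting the first $j$ indices of $G$ with vectors $h_1,\dots,h_j$ gives $G(h_1,\dots,h_j)$. The cumulant tensors $\kappa_s(P)$ and the Appell tensors $H_s^P(x)$ are the symmetric tensors defined by the formal series
\[
\psi_P(v)=\log\E_Pe^{\ip vX}=\sum_{s\ge1}\frac{\ip{\kappa_s(P)}{v^{\otimes s}}}{s!},\qquad
e^{\ip vx-\psi_P(v)}=\sum_{s\ge0}\frac{\ip{H^P_s(x)}{v^{\otimes s}}}{s!}.
\]

\section{Algorithm and Main Result}\label{sec:algo}
Algorithm~\ref{alg:main} computes seeds and then averages the points nearest to each seed. The seeds come from a subroutine that has to succeed only occasionally.

\begin{definition}
An \emph{$(r,\pi)$-finder} is a streaming subroutine that outputs a point of $\R^d$ and has the following property. For every stream distribution $Q$ and every $1$-Poincar\'e $P$ with $Q\ge\alpha P$, the output is within distance $r$ of the mean of $P$ with probability at least $\pi$.
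\end{definition}

Given a finder with $\pi\le\alpha$, set $M=\lceil\pi^{-1}\ln(100/\alpha)\rceil$, $M'=100M^2$ and $\rho=r+\ln(60M')$. We say that $z'$ \emph{refutes} the pair $(z,x)$ if $|\ip{x-z}{z'-z}|>\rho\|z'-z\|$. A point $x$ \emph{endorses} $z$ if none of $M'$ fresh outputs of the finder refutes $(z,x)$. These outputs are generated and discarded one at a time.

\begin{algorithm}[H]
\caption{{\sf StreamCluster}$(N)$}\label{alg:main}
\begin{algorithmic}[1]
\STATE $\mu_1^0,\dots,\mu_k^0\leftarrow{\sf Select}(k)$. Set $\widehat\mu_i\leftarrow\mu_i^0$ and $N_i\leftarrow0$ for all $i$.
\FOR{each of the next $N$ points $x$}
\STATE $i\leftarrow\arg\min_j\|x-\mu_j^0\|$, \quad $N_i\leftarrow N_i+1$, \quad $\widehat\mu_i\leftarrow\widehat\mu_i+(x-\widehat\mu_i)/N_i$.
\ENDFOR
\STATE Output $\widehat\mu_1,\dots,\widehat\mu_k$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{{\sf Select}$(k_{\max})$}\label{alg:select}
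\begin{algorithmic}[1]
\FOR{$M$ rounds}
\STATE Run the finder to get a candidate $z$.
\STATE \emph{Approve} $z$ if at least an $\alpha/2$ fraction of $\Theta(\alpha^{-2}\log M)$ fresh points endorse it.
\STATE Store $z$ if it is approved, no stored point is within $8\rho$ of it, and fewer than $k_{\max}$ points are stored.
\ENDFOR
\STATE Output the stored points.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every $\varepsilon>0$ there are a constant $K$ and a finder for which the following holds. Let the stream follow~\eqref{eq:mix}, with $C\ge K\alpha^{-\varepsilon}$, and let $N\ge K\alpha^{-1}\log(1/\alpha)$. Then Algorithm~\ref{alg:main} makes one pass over at most $(d/\alpha)^K+N$ points, uses $Kdk$ words, and runs in time $(d/\alpha)^K+O(Ndk)$. With probability at least $0.9$, after relabeling,
\[
\sum_iw_i\|\widehat\mu_i-\mu_i^\star\|^2\le O(1)\Big(\underbrace{\sigma^2\,\frac{dk}{N}}_{\rm variance}+\underbrace{\sigma^2e^{-C/5}}_{\rm overlap}\Big).
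\]
With a different finder, the same bound holds for $C\ge\polylog(d/\alpha)$. Seeding then takes time $\exp(\polylog(d/\alpha))$, and the memory is $O(dk)+d\,\polylog(d/\alpha)$ words.
\end{theorem}

The variance term is necessary even for labeled samples from spherical Gaussians. Some overlap term is also necessary, since mass lying between two components of unknown shape can belong to either~\cite{KS}. We do not claim that the constant $1/5$ is sharp.

{\bf Analysis Overview.} Theorem~\ref{thm:main} follows from three statements. The first is routine and is proved in Appendix~\ref{app:update}. The third is the heart of the paper.

\begin{theorem}[Streaming Update]\label{thm:update}
Assume~\eqref{eq:mix}, and let $C$ and $\alpha N$ be at least a large absolute constant times $\log(1/\alpha)$. If $\|\mu_i^0-\mu_i^\star\|\le C/20$ for all $i$, then the error bound of Theorem~\ref{thm:main} holds with probability at least $0.97$.
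\end{theorem}

\begin{theorem}[Initialization]\label{thm:init}
Algorithm~\ref{alg:select} calls the finder $\poly(1/\pi)$ times and uses $O(dk_{\max})$ further words. Each of the following holds with probability at least $0.97$.

(a) Under~\eqref{eq:mix} with $C\ge80\rho$, ${\sf Select}(k)$ returns $k$ points with $\|\mu_i^0-\mu_i^\star\|\le C/20$ after relabeling.

(b) If $Q\ge\alpha P$ with $P$ $1$-Poincar\'e, the output of ${\sf Select}(\lfloor5/\alpha\rfloor)$ contains a point within $9\rho$ of the mean of $P$.
\end{theorem}

\begin{theorem}[Finder]\label{thm:finder}
(a) For every even $J\ge2$ there is a $(\poly(J)\,n^{5/J},\ \alpha^2/2)$-finder that uses time $n^{\poly(J)}$ and $\poly(J)\,d$ words.

(b) For every $\varepsilon>0$ there are a constant $K$ and a $(K\alpha^{-\varepsilon},\ \alpha^K)$-finder that uses time $n^K$ and $Kd$ words.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
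We have $\rho=r+O(\log(1/\pi))$. Theorem~\ref{thm:finder}(b) therefore gives $\rho=O_\varepsilon(\alpha^{-\varepsilon})$, and Theorem~\ref{thm:finder}(a) with $J=2\lceil\log_2n\rceil$ gives $\rho=\polylog(n)$. In either case, apply Theorem~\ref{thm:init}(a) and then Theorem~\ref{thm:update}.
\end{proof}

Using Theorem~\ref{thm:init}(b) instead gives a guarantee that needs no separation and allows arbitrary outliers.

\begin{corollary}\label{cor:list}
Fix $\varepsilon>0$, and let $Q\ge\alpha P$ with $P$ $\sigma$-Poincar\'e. In one pass, time $\poly(d/\alpha)$ and $O(d/\alpha)$ words, one can output at most $5/\alpha$ points such that, with probability at least $0.97$, one of them is within $O(\sigma\alpha^{-\varepsilon})$ of the mean of $P$.
\end{corollary}

\section{Finder Analysis}\label{sec:find}
In this section we prove Theorem~\ref{thm:finder}(a). Fix a $1$-Poincar\'e $P$ with mean $\mu$ and $Q\ge\alpha P$, and put
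\[
t=8J^3,\qquad L=\lceil2J\ln t\rceil,\qquad\theta=n^{-1/J},\qquad D_1=24Jt^2n^{2/J}.
\]
The finder keeps an estimate $\nu$ and moves it toward $\mu$. Write $\mu-\nu=Du$ with $\|u\|=1$. We first build features in which $u^{\otimes t}$ stands out from the noise of $P$ (Section~\ref{sec:cancel}) and from the rest of the stream (Section~\ref{sec:filter}). We then extract a direction correlated with $u$ (Section~\ref{sec:probe}), and iterate (Section~\ref{sec:descent}).

\subsection{Cancelling the Unknown Cumulants}\label{sec:cancel}
Define complex numbers $c_1,\dots,c_J$ by
\[
\prod_{\ell=1}^J(1+c_\ell z)=\sum_{j=0}^J\frac{z^j}{j!}.
\]
For example, $J=2$ gives $(1\pm i)/2$. The logarithm of the right side is $z+O(z^{J+1})$. Its coefficients are positive and nonincreasing, so by the Enestr\"om--Kakeya theorem it has no zero in the open unit disc. Hence
\begin{equation}\label{eq:power}
\sum_\ell c_\ell=1,\qquad\sum_\ell c_\ell^s=0\quad(2\le s\le J),\qquad|c_\ell|\le1.
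\end{equation}
The next two lemmas are proved in Appendix~\ref{app:find}. Part (i) of the first is the inequality behind the certificates of~\cite{KS}.

\begin{lemma}\label{lem:cum}
(i) For every $s\ge1$ and every tensor $B$ of order $s$, $\E_P\ip B{H_s^P(X)}^2\le(s!)^2\|B\|^2$.

(ii) For $a,b\ge1$, the tensor $\kappa_{a+b}(P)$, viewed as a $d^a\times d^b$ matrix, has operator norm at most $3^{a+b}a!\,b!$.
\end{lemma}

\begin{lemma}\label{lem:cancel}
Let $X_1,\dots,X_J\sim P$ be independent and $Z=\sum_\ell c_\ell(X_\ell-\mu)$. For $0\le s\le t$,
\[
\big\|\E\,Z^{\otimes s}(Z^{\otimes s})^*\big\|_\op\le\big(24Jt\,d^{1/(2J)}\big)^{2s}.
\]
\end{lemma}

For a real standard Gaussian vector and even $s$, the same norm is at least $d^{s/2}$. This gap is the source of our gain. We group the stream into $J$-tuples and use the real symmetric tensor
\begin{equation}\label{eq:feature}
\Psi(x_1,\dots,x_J)=\operatorname{Re}\Big(\sum_\ell c_\ell(x_\ell-\nu)\Big)^{\otimes t}\in\R^{d^t}.
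\end{equation}

\begin{lemma}\label{lem:feature}
Let $D\ge D_1$. Under $P^{\otimes J}$ we have $\|\E\Psi\Psi^T\|_J\le9D^{2t}$ and $\Pr[\ip\Psi{u^{\otimes t}}\ge D^t/2]\ge0.9$.
\end{lemma}

\begin{proof}
By~\eqref{eq:power}, $\Psi=\operatorname{Re}(Du+Z)^{\otimes t}$. For a random complex vector $W$, put $\mathcal N(W)=\|\E WW^*\|_J^{1/2}$. This is the Schatten $2J$-norm of the operator $f\mapsto\E[fW]$ on $L^2$. So it obeys the triangle inequality, and $\mathcal N(\operatorname{Re}W)\le\mathcal N(W)$. The matrix in Lemma~\ref{lem:cancel} has size $d^s$, so $\mathcal N(Z^{\otimes s})\le(24Jt\,d^{1/J})^s\le(D/t)^s$. Expanding the tensor power gives $\mathcal N(\Psi)\le(D+D/t)^t\le3D^t$.

Next, $\E|\ip uZ|^2\le J$. So with probability at least $0.9$ we have $|\ip uZ|\le4\sqrt J\le D/(4t)$. On this event $|(D+\ip uZ)^t-D^t|\le(e^{1/4}-1)D^t\le D^t/2$.
\end{proof}

\subsection{Filtering Without Storing a Matrix}\label{sec:filter}
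Tuples that are not drawn entirely from $P$ may have much larger features. We describe the filter that removes them in general terms, since it is used again in Section~\ref{sec:dim}.

Let $Q'\ge\beta P'$ be distributions on $\R^m$, and let $\Psi:\R^m\to\R^F$. Let $\cB$ be an easily tested set with $P'(\cB)\ge0.9$ and $\|\Psi\|\le U$ on $\cB$, where $U\ge1$. The filter has integer parameters $p\ge2$ and $L\ge1$, and a real parameter $\tau\ge1$. It stores $L$ fresh points $y_0,\dots,y_{L-1}\sim Q'$, called \emph{anchors}. They define randomized tests $0,\dots,L-1$ as follows. Let $\phi_j(y)$ be the probability that $y$ lies in $\cB$ and passes tests $0,\dots,j-1$, and put
\begin{gather*}
m_j=\frac{\E_{Q'}[\phi_j\Psi]}{\E_{Q'}\phi_j},\qquad\Sigma_j=\E_{Q'}\big[\phi_j(\Psi-m_j)(\Psi-m_j)^T\big],\qquad\gamma_j=\max(1,\|\Sigma_j\|_p),\\
s_j(y)=(\Psi(y)-\Psi(y_j))^T\,\Sigma_j^{p-1}\,(\Psi(y)-\Psi(y_j)),\qquad T_j=100L\tau\gamma_j^{p-1}.
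\end{gather*}
Test $j$ estimates $s_j(y)/T_j$ from fresh data, and passes $y$ if the estimate is at most $3/2$. Let $\phi=\phi_L$, and let $R=\phi Q'/\E_{Q'}\phi$ be the law of the accepted points. Note that $R\ge\beta\phi P'$.

\begin{lemma}\label{lem:filter}
Suppose $\|\Cov_{P'}\Psi\|_p\le\tau$. With probability at least $(\beta/2)^L$ over the anchors, $\E_{P'}\phi\ge0.8$ and
\[
\big\|\E_R(\Psi-\E_{P'}\Psi)(\Psi-\E_{P'}\Psi)^T\big\|_p\le1500\,L\tau\beta^{-1}\,U^{2e^{-L/p}}.
\]
Testing one point takes $(2mFUL/\beta)^{O(pL)}$ steps and queries to entries of $\Psi$. It stores $O(L)$ points and $O(pL)$ counters and scalars. The queries may be answered with error and failure probability $(2FUL/\beta)^{-O(p)}$.
\end{lemma}

The proof is in Appendix~\ref{app:find}. When the conclusion holds, $\E_{Q'}\phi\ge0.8\beta$. So the expectation under $R$ of any bounded function can be estimated by a running average over accepted points.

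\subsection{Finding a Direction in a Single Step}\label{sec:probe}
We apply the filter to the features~\eqref{eq:feature}, with $Q'=Q^{\otimes J}$, $P'=P^{\otimes J}$, $\beta=\alpha^J$, $p=J$ and
\[
\cB=\big\{\max\nolimits_\ell\|x_\ell-\nu\|\le14\sqrt{Jd}\big\}.
\]
If $D\le10\sqrt d$, then $P'(\cB)\ge15/16$ by Markov's inequality. On $\cB$ we have $\|\Psi\|^2\le(196J^3d)^t\le n^{t^2}$. So we take $U^2=n^{t^2}$, and our choice of $L$ gives $U^{2e^{-L/J}}\le n$.

\begin{algorithm}[H]
\caption{{\sf Probe}$(\nu)$}\label{alg:probe}
\begin{algorithmic}[1]
\STATE Choose $\tau$ uniformly among the powers of two in $[1,18(100d)^t]$, and draw the anchors.
\STATE Define, without computing them, $\mathbf M=\E_R\Psi\Psi^T$ and the order-$2t$ tensor $G=\mathbf M^{J/2}$.
\STATE Choose $j\in\{0,\dots,t-1\}$ uniformly. Read $x_1,\dots,x_j$ and store $h_i=x_i-\nu$.
\STATE View $A=G(h_1,\dots,h_j)$ as a $d\times d^{2t-j-1}$ matrix, and choose a column uniformly.
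\STATE Estimate this column to accuracy $n^{-\poly(J)}$, and output it normalized (output $e_1$ if it is zero).
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:probe}
{\sf Probe} uses time $n^{\poly(J)}$ and $\poly(J)\,d$ words. If $D_1\le D\le10\sqrt d$, its output $a$ satisfies $|\ip au|\ge\theta/5$ with probability at least $\pi_0=n^{-\poly(J)}$.
\end{lemma}

\begin{proof}
\emph{Step 1: $G$ correlates with $u^{\otimes t}$.} By Lemmas~\ref{lem:feature} and~\ref{lem:filter}, with probability $n^{-\poly(J)}$ we have $9D^{2t}\le\tau\le18D^{2t}$ and the filter succeeds. Condition on this, and write $\mathbf u=u^{\otimes t}$. Since $\|\E_{P'}\Psi\|^2\le\tau$, we get $\|\mathbf M\|_J\le3002L\tau n/\beta$. Since $R\ge\beta\phi P'$, Lemma~\ref{lem:feature} gives $\mathbf u^T\mathbf M\mathbf u\ge0.7\beta D^{2t}/4$. Using $n\ge2$, $L\le8^J$ and $\beta\ge n^{-J}$,
\[
\frac{\mathbf u^T\mathbf M\mathbf u}{\|\mathbf M\|_J}\ge\frac{\beta^2}{2^{19}Ln}\ge n^{-15J}.
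\]
By Jensen's inequality,
\[
\|G\mathbf u\|^2=\mathbf u^T\mathbf M^J\mathbf u\ge(\mathbf u^T\mathbf M\mathbf u)^J\ge n^{-15J^2}\|G\|^2\ge\theta^{2t}\|G\|^2.
\]
The same chain shows that $\|G\|\ge(\beta/6)^{J/2}$.

\emph{Step 2: data points can stand in for $u$.} Let $g_s=\|G(u,\dots,u)\|/\|G\|$, with $s$ copies of $u$. Then $g_0=1$ and $g_t\ge\theta^t$. With probability $1/t$, the algorithm picks the least $j\ge0$ with $g_{j+1}\ge\theta^{j+1}$. For this $j$ we have $g_s\le\theta^s$ for all $s\le j$.

With probability at least $\alpha^t$, the points $x_1,\dots,x_j$ all come from $P$. Then $h_i=Du+z_i$, where the $z_i$ are independent and centered, with covariance at most $I$. Expand $A$ multilinearly. The $2^j$ terms are orthogonal in $L^2$, and $G$ is symmetric in its first $t$ indices. So a term with $s$ copies of $Du$ has expected squared norm at most $D^{2s}g_s^2\|G\|^2$. With $A_0=D^jG(u,\dots,u)$ the leading term,
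\[
\frac{\E\|A-A_0\|^2}{\|G\|^2}\le\sum_{s<j}\binom js(D\theta)^{2s}\le(D\theta)^{2j}\frac{2t}{(D\theta)^2}\le(D\theta)^{2j}\frac{\theta^2}8,
\]
because $D\ge4\sqrt t/\theta^2$. By Markov's inequality, with probability at least $0.4$ we have both $\|A-A_0\|\le\frac12\theta(D\theta)^j\|G\|$ and $\max_i\|z_i\|\le\sqrt{10td}$. On this event
\[
\|u^TA\|\ge\tfrac12\theta(D\theta)^j\|G\|,\qquad\|A\|\le\tfrac32(D\theta)^j\|G\|.
\]
In particular $\|u^TA\|\ge\theta\|A\|/3$ and $\|A\|\ge\theta\|G\|/2$.

\emph{Step 3: one column suffices.} The sum of $\ip ua^2-\theta^2\|a\|^2/16$ over the columns $a$ of $A$ is at least $\theta^2\|A\|^2/21$. There are fewer than $d^{2t}$ columns. So one of them has $|\ip ua|\ge\theta\|a\|/4$ and $\|a\|\ge n^{-\poly(J)}$, and it is chosen with probability at least $d^{-2t}$. Each entry of $a$ is a sum of $n^{\poly(J)}$ products of entries of $\mathbf M$ and of the $h_i$. All these factors are at most $n^{\poly(J)}$. We loop over the products, and estimate each entry of $\mathbf M$ by a running average when it is needed. By Hoeffding's inequality and Lemma~\ref{lem:filter}, time $n^{\poly(J)}$ gives $a$ to within $\theta\|a\|/100$ with probability at least $1/2$. The normalized estimate then has correlation at least $\theta/5$ with $u$.

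We store $O(L)$ tuples, at most $t$ vectors $h_i$, the output, and $\poly(J)$ words of counters and scalars.
\end{proof}

\subsection{Descent With a Single Reference Point}\label{sec:descent}
We now need to recognize the successful calls to {\sf Probe}. We cannot guess at every step, as there are too many steps. Instead we guess once that a point $x^\circ$ comes from $P$, and use it as a noisy copy of $\mu$ throughout. Put
\[
I=\lceil50\theta^{-2}\ln(100d)\rceil,\quad M_0=\lceil\pi_0^{-1}\ln(100I)\rceil,\quad S=\lceil21\sqrt d\rceil,\quad V=IM_0\big(M_0(2S+1)\big)^I,
\]
and let $E=1+\ln(600V)$.

\begin{algorithm}[H]
\caption{{\sf Find}$(J)$}\label{alg:find}
\begin{algorithmic}[1]
\STATE Read two points, and call them $x^\circ$ and $\nu$.
\FOR{$I$ steps}
\STATE Run ${\sf Probe}(\nu)$ $M_0$ times, keeping the output $a$ that maximizes $|\ip a{x^\circ-\nu}|$.
\STATE Round $\ip a{x^\circ-\nu}$ to the nearest integer $s$. If $4E\le|s|\le S$, set $\nu\leftarrow\nu+sa$.
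\ENDFOR
\STATE Output $\nu$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:finder}(a)]
With probability $\alpha^2$, both initial points come from $P$. Condition on this. With probability at least $0.98$, both are within $10\sqrt d$ of $\mu$.

Fix the initial $\nu$, the rest of the stream and all internal randomness, leaving only $x^\circ$ random. The output of each call to {\sf Probe} is then a function of its argument. The point $x^\circ$ affects a step only through the index of the chosen call and the step length, which is an integer in $[-S,S]$. So every direction that can ever be produced lies in a set of at most $V$ unit vectors that does not depend on $x^\circ$. By~\eqref{eq:basic}, with probability at least $0.99$ all of them satisfy $|\ip a{x^\circ-\mu}|\le E-1$.

Assume these events, and let $y=\ip a{\mu-\nu}$ for the chosen $a$. Then $|s-y|\le E$. Whenever the algorithm moves, $|y|\ge3E$, and the new squared distance to $\mu$ is
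\[
D^2-y^2+(s-y)^2\le D^2-\tfrac89y^2.
\]
So $D$ never increases, and $|s|\le S$ always holds.

Let $r=\max(D_1,50E/\theta)$. By Lemma~\ref{lem:probe}, except with probability $0.01$, every step with $r\le D\le10\sqrt d$ produces some $a'$ with $|\ip{a'}{\mu-\nu}|\ge\theta D/5\ge10E$. The chosen direction then has $|s|\ge9E$ and $|y|\ge\theta D/5-2E\ge0.16\,\theta D$. So $D^2$ shrinks by a factor $1-\theta^2/50$. As $100d(1-\theta^2/50)^I\le1$, the final $D$ is at most $r$.

The success probability is at least $0.96\alpha^2$. Finally, $E\le\poly(J)\,n^{2/J}\ln^2n$ and $\ln n\le Jn^{1/J}$, so $r\le\poly(J)\,n^{5/J}$.
\end{proof}

\section{Initialization From a Finder}\label{sec:init}
Most outputs of a finder may be wrong, and there are too many to store. Endorsement lets us judge them one at a time.

\begin{proof}[Proof of Theorem~\ref{thm:init}]
Let $f(z,x)$ be the probability that a fresh output refutes $(z,x)$. Then $x$ endorses $z$ with probability $e(z,x)=(1-f(z,x))^{M'}$. Put $e(z)=\E_{x\sim Q}\,e(z,x)$. By Hoeffding's inequality, with probability $0.99$ all $M$ observed fractions are within $\alpha/10$ of the corresponding $e(z)$. Assume this.

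Let $Q\ge\alpha P$, and call $z$ \emph{good} for $P$ if it is within $r$ of the mean of $P$. Some candidate is good for $P$, except with probability $(1-\pi)^M\le\alpha/100$. By~\eqref{eq:basic}, a point $x\sim P$ fails to endorse a good $z$ with probability at most $6M'e^{-(\rho-r)}=0.1$. So $e(z)\ge0.9\alpha$, and every good candidate is approved.

(a) Since $k\le1/\alpha$, with probability $0.99$ every component has a good candidate. Let $z$ be more than $4\rho$ from every center. Let $x\sim P_i$, let $z'$ be good for $P_i$, and let $v=(z'-z)/\|z'-z\|$. Then
\[
\ip{x-z}v\ge4\rho-2r-|\ip{x-\mu_i^\star}v|.
\]
So $z'$ refutes $(z,x)$ unless $|\ip{x-\mu_i^\star}v|\ge\rho$. Hence $e(z)\le(1-\pi)^{M'}+6e^{-\rho}\le\alpha/10$, and $z$ is not approved. Thus every approved candidate is within $4\rho\le C/20$ of a center. Two approved candidates are within $8\rho$ of each other exactly when they are near the same center. So exactly one point is stored for each center.

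(b) It suffices to show that any set of approved candidates with pairwise distances above $2\rho$ has size at most $5/\alpha$. Then the size limit never blocks a candidate, so a good candidate is either stored or within $8\rho$ of a stored point.

If $\|z-z'\|>2\rho$, then for every $x$, either $z'$ refutes $(z,x)$ or $z$ refutes $(z',x)$. So for independent outputs $z,z'$ and $x\sim Q$,
\[
\E\big[e(z,x)\,e(z',x)\,\mathbf 1\{\|z-z'\|>2\rho\}\big]\le2\,\E\big[f(z,x)(1-f(z,x))^{M'}\big]\le2/M'.
\]
By Markov's inequality, with probability $0.99$ the sum of $\E_x[e(z,x)e(z',x)]$ over all such pairs of candidates is at most $1$. Numbers $e_i\in[0,1]$ satisfy $\sum_ie_i\le1+\sum_{i<j}e_ie_j$. So $\sum_ze(z)\le2$ over the set in question. Each approved $z$ has $e(z)\ge0.4\alpha$, which gives the size bound.
\end{proof}

\section{Dimension-Free Separation}\label{sec:dim}
When $d\le\poly(1/\alpha)$, Theorem~\ref{thm:finder}(a) already gives error $\alpha^{-\varepsilon}$, with no semidefinite programming. When $d$ is much larger, we reduce the dimension to a small power of $d$, so that the following offline algorithm fits in $O(d)$ words. In this section and Appendix~\ref{app:match}, implied constants may depend on $\varepsilon$, $q$ and $\delta$.

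\begin{fact}[{Kothari and Steinhardt~\cite{KS}, Theorem~1.1 with their list-decoding theorem}]\label{fact:ks}
For every $\varepsilon>0$ there are a constant $b\ge1$ and an algorithm with the following guarantee. Given i.i.d.\ samples from $Q\ge\alpha P$ on $\R^m$, where $P$ is $2$-Poincar\'e, it uses at most $(m/\alpha)^b$ samples and time, and outputs at most $b/\alpha$ points. With probability $0.9$, one of them is within $b\alpha^{-\varepsilon}$ of the mean of $P$.
\end{fact}

PCA cannot perform this reduction, as it may lose a distance of order $\alpha^{-1/2}$. We use higher cumulants instead. The next lemma, proved in Appendix~\ref{app:match}, filters the stream until they are roughly those of $P$.

\begin{lemma}\label{lem:match}
For every integer $q\ge0$ and $\delta\in(0,1)$ there is a constant $A_0$ such that the following holds. Let $d\ge\alpha^{-A_0}$ and $Q\ge\alpha P$, where $P$ is $1$-Poincar\'e with mean $\|\mu\|\le2\sqrt d$. One can build and run a test in time $\poly(d)$ and $O(d)$ words that accepts only points with $\|x\|\le6\sqrt d$. With probability at least $\alpha^{A_0}$, its acceptance probability $\phi$ and the law $R$ of the accepted points satisfy
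\[
\E_P\phi\ge0.8,\qquad\|\kappa_s(R)-\kappa_s(P)\|\le d^{\delta}\quad(1\le s\le q).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:finder}(b)]
Fix an even $q\ge1/\varepsilon$, take $b$ from Fact~\ref{fact:ks}, and put $\delta=1/(16b)$. Let $A_1\ge\max(A_0,1/\delta)$ be a large constant. If $d<\alpha^{-A_1}$, use part (a) with $J\ge5(A_1+1)/\varepsilon$. So assume $d\ge\alpha^{-A_1}$. In particular $d\ge2^{A_1}$ is large.

Move the origin to the first stream point. With probability at least $3\alpha/4$, this gives $\|\mu\|\le2\sqrt d$. Apply Lemma~\ref{lem:match}, and assume it succeeds.

\emph{Step 1: the mean is nearly confined to few directions.} View $\kappa_s(R)$ as a $d\times d^{s-1}$ matrix, and let $B=[\kappa_2(R)\ \cdots\ \kappa_q(R)]$. Put $\lambda=(q\,3^qq!)^2$. By Lemmas~\ref{lem:cum}(ii) and~\ref{lem:match}, $B$ is the sum of a matrix of operator norm at most $\sqrt\lambda$ and a matrix of Euclidean norm at most $\sqrt q\,d^\delta$. So $BB^T$ has at most $d^{2\delta}$ eigenvalues above $4\lambda$, and none above $\Lambda=9\lambda d^{2\delta}$.

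Let $W$ be the span of the eigenvectors of $BB^T$ with eigenvalue at most $9\lambda$, and let $v\in W$ be a unit vector. Under $R$, the cumulants of $\ip vX$ of orders $2,\dots,q$ are at most $\|B^Tv\|\le3\sqrt\lambda$ in absolute value. So its $q$-th central moment is $O(1)$. On the other hand, $R\ge\alpha\phi P$ gives mass at least $\alpha/2$ to the event $|\ip v{X-\mu}|\le2$. Hence $|\ip v{\mu-\E_RX}|=O(\alpha^{-1/q})$. Store an estimate $\bar x$ of $\E_RX$ with error at most $1$, and put $z=\mu-\bar x$. Then $\|z\|\le2d^\delta$, and the projection of $z$ onto $W$ has norm $O(\alpha^{-\varepsilon})$.

\emph{Step 2: a soft projection.} Consider the polynomial $f(x)=\Pr[\mathrm{Bin}(\ell,x/\Lambda)\ge6\lambda\ell/\Lambda]$, which maps $[0,\Lambda]$ to $[0,1]$. By Chernoff's bound, some degree $\ell=O(\Lambda\log d)$ gives $f\le1/d$ on $[0,4\lambda]$ and $f\ge1-1/d$ on $[9\lambda,\Lambda]$. So $\Pi=f(BB^T)$ satisfies
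\begin{equation}\label{eq:proj}
0\preceq\Pi\preceq I,\qquad\tr\Pi^2\le2d^{2\delta},\qquad\|z-\Pi^2z\|=O(\alpha^{-\varepsilon}).
\end{equation}
To apply $\Pi$ to a vector $x$, expand $f$ in the Chebyshev basis of $[0,\Lambda]$ and run the three-term recurrence. The coefficients are at most $2$ in absolute value, and an error made at one step is amplified by at most $\ell+1$. Each entry of $BB^T$ is a polynomial of bounded degree in the moments of $R$, and is estimated when needed. So, for any constant $c$, we obtain $\Pi x$ to within $d^{-c}\|x\|$ with failure probability $d^{-c}$, in time $\poly(d)$ and $O(d)$ words.

\emph{Step 3: a sketch.} Let $m=\lceil d^{7\delta}\rceil$. Let $\Omega\in\R^{m\times d}$ have independent columns, each with a single random sign in a uniformly random row~\cite{CW}. It occupies $O(d)$ words. If $\pi_1,\dots,\pi_d$ are the columns of $\Pi$, then
\[
\E\|\Pi\Omega^T\Omega\Pi-\Pi^2\|^2=\frac1m\sum_{i<j}\|\pi_i\pi_j^T+\pi_j\pi_i^T\|^2\le\frac{2(\tr\Pi^2)^2}m\le8d^{-3\delta}.
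\]
So with probability at least $1/2$, the map $T=\Omega\Pi$ satisfies $\|T^TT-\Pi^2\|_\op\le d^{-\delta}$. Then $\|T\|_\op^2\le2$, and $\|T^TTz-z\|=O(\alpha^{-\varepsilon})$ by~\eqref{eq:proj}.

\emph{Step 4: solving the small problem.} Map fresh, unfiltered points $x\sim Q$ to $T(x-\bar x)+g$, where $g\sim\mathcal N(0,I_m)$. The image of $P$ is $\sqrt3$-Poincar\'e with mean $Tz$. Because of $g$, the numerical errors of Step~2 change this image by at most $d^{-2}$ in total variation, for a suitable $c$. Run the algorithm of Fact~\ref{fact:ks} on the mapped points. It uses at most $(m/\alpha)^b\le2^b\sqrt d\le d$ samples, steps and words. So the numerical errors lower its success probability by at most $1/d$.

Choose $y$ uniformly from its list, and output $\bar x+T^Ty$, computed to within distance $1$. With probability $\Omega(\alpha)$ we have $\|y-Tz\|\le b\alpha^{-\varepsilon}$. In that case
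\[
\|\bar x+T^Ty-\mu\|\le\sqrt2\,\|y-Tz\|+\|T^TTz-z\|=O(\alpha^{-\varepsilon}).
\]
All steps succeed together with probability $\Omega(\alpha^{A_0+2})$. This is at least $\alpha^K$ for a constant $K$, since $\alpha\le1/2$.
\end{proof}

\section{Conclusions}
For mixtures of Poincar\'e distributions, the separation $k^\varepsilon$ reached by SoS can also be reached in one pass, in polynomial time, and with memory proportional to the output. The algorithm needs no knowledge of the shapes of the components. Two questions remain open. The first is whether the offline sample complexity $d^{O(1/\varepsilon)}$ is possible with this memory. The second is whether the result extends to all sub-Gaussian components. Their higher cumulants can be far larger than Lemma~\ref{lem:cum} allows, so cancelling the first $J$ of them is not enough.

\appendix
\section{Proofs from Section~\ref{sec:find}}\label{app:find}
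We use a norm on formal power series $f(v,v')$ in two vector variables. The part of $f$ of degree $a$ in $v$ and degree $b$ in $v'$ equals $(v^{\otimes a})^TF_{a,b}\,v'^{\otimes b}$ for a unique matrix $F_{a,b}$ that is symmetric in its $a$ row indices and in its $b$ column indices. For $x>0$, put
\[
[f]_x=\sum_{a,b\ge0}\|F_{a,b}\|_\op\,x^{a+b}.
\]
When $a=0$ or $b=0$, the operator norm is the Euclidean norm. Multiplying two such parts takes the Kronecker product of their matrices, and then projects both sides onto symmetric tensors. So $[fg]_x\le[f]_x[g]_x$. If $f$ has no constant term, it follows that $[e^f]_x\le e^{[f]_x}$, and that $[\log(1+f)]_x\le-\log(1-[f]_x)$ when $[f]_x<1$.

\begin{proof}[Proof of Lemma~\ref{lem:cum}]
(i) We may assume that $B$ is symmetric. The generating function shows that $H_0^P=1$, that $\E_PH_s^P=0$ for $s\ge1$, and that $\partial_i\ip B{H_s^P}=s\ip{B(e_i)}{H_{s-1}^P}$. The Poincar\'e inequality gives
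\[
\E\ip B{H_s^P}^2\le s^2\sum_i\E\ip{B(e_i)}{H_{s-1}^P}^2.
\]
Since $\sum_i\|B(e_i)\|^2=\|B\|^2$, the claim follows by induction.

(ii) Multiply the generating functions at $v$ and $v'$ and take expectations. This gives
\[
e^{\psi_P(v+v')-\psi_P(v)-\psi_P(v')}=1+f,\qquad f=\sum_{a,b\ge1}\frac{\E\big[\ip{H_a^P}{v^{\otimes a}}\ip{H_b^P}{v'^{\otimes b}}\big]}{a!\,b!}.
\]
By (i) and Cauchy--Schwarz, every coefficient matrix of $f$ has operator norm at most $1$. So $[f]_{1/3}\le1/4$ and $[\log(1+f)]_{1/3}\le1$. For $a,b\ge1$, the $(a,b)$ coefficient of $\log(1+f)$ is $\kappa_{a+b}(P)/(a!\,b!)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cancel}]
Let $g(v,v')=\log\E\exp(v^TZ+v'^T\overline Z)$. It has no constant or linear terms. By independence, its coefficients for $a+b\ge2$ are
\[
G_{a,b}=\Big(\sum_\ell c_\ell^{\,a}\,\overline{c_\ell}^{\,b}\Big)\frac{\kappa_{a+b}(P)}{a!\,b!}.
\]
If $a,b\ge1$, Lemma~\ref{lem:cum}(ii) gives $\|G_{a,b}\|_\op\le J3^{a+b}$. If $b=0$ and $a\le J$, then $G_{a,0}=0$ by~\eqref{eq:power}. If $b=0$ and $a>J$, view $\kappa_a(P)$ as a $d\times d^{a-1}$ matrix. It has rank at most $d$, so $\|\kappa_a(P)\|\le\sqrt d\,3^aa!$, and $\|G_{a,0}\|\le J(3d^{1/(2J)})^a$. The case $a=0$ is symmetric.

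Thus $\|G_{a,b}\|_\op\le\lambda^{a+b}$ in all cases, where $\lambda=3Jd^{1/(2J)}$. Hence $[g]_{1/(4\lambda)}\le(4/3)^2-1<1$ and $[e^g]_{1/(4\lambda)}\le3$. The $(s,s)$ coefficient of $e^g$ is $\E Z^{\otimes s}(Z^{\otimes s})^*/(s!)^2$. So for $1\le s\le t$, the norm in question is at most $3(s!)^2(4\lambda)^{2s}\le(8\lambda t)^{2s}$. The case $s=0$ is trivial.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
Put $\eta=1/(20LU^2)$. We show below that, as long as $\E_{P'}\phi_j\ge0.8$ and $y_j\in\cB$, test $j$ can estimate $s_j(y)/T_j$ to within $1/2$ with failure probability $\eta$. It then passes $y\in\cB$ with probability at least $1-\eta$ if $s_j(y)\le T_j$, and with probability at most $\eta$ if $s_j(y)>2T_j$.

\emph{Most of $P'$ survives.} The matrix $\Sigma_j$ depends only on the earlier anchors. For independent $y,y_j\sim P'$, H\"older's inequality gives
\[
\E\,s_j(y)=2\tr\big(\Sigma_j^{p-1}\Cov_{P'}\Psi\big)\le2\tau\gamma_j^{p-1}.
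\]
Call $y_j$ \emph{good} if $y_j\in\cB$ and $\E_{y\sim P'}s_j(y)\le5\tau\gamma_j^{p-1}$. The good points have $P'$-measure at least $1/2$, and so $Q'$-measure at least $\beta/2$. Hence all anchors are good with probability at least $(\beta/2)^L$. Assume this. By Markov's inequality, test $j$ removes $P'$-mass at most $1/(20L)+\eta\le1/(10L)$. So $\E_{P'}\phi_j\ge0.8$ for all $j\le L$.

\emph{The Schatten norm falls.} For every vector $c$ we have $\Sigma_{j+1}\preceq\E_{Q'}[\phi_{j+1}(\Psi-c)(\Psi-c)^T]$. Taking $c=m_j$ gives $\Sigma_{j+1}\preceq\Sigma_j$. So if $v$ is a unit eigenvector of $\Sigma_{j+1}$ with eigenvalue $x$, then $v^T\Sigma_j^{p-1}v\ge(v^T\Sigma_jv)^{p-1}\ge x^{p-1}$. Summing over an eigenbasis, and then taking $c=\Psi(y_j)$, gives
\[
\tr\Sigma_{j+1}^p\le\tr(\Sigma_{j+1}\Sigma_j^{p-1})\le\E_{Q'}[\phi_{j+1}s_j]\le2T_j+4\eta U^2\gamma_j^{p-1}\le3T_j.
\]
With $\Gamma_0=300L\tau$, this says that $\gamma_{j+1}/\Gamma_0\le(\gamma_j/\Gamma_0)^{1-1/p}$. Since $\gamma_0\le U^2$, we get $\gamma_L\le\Gamma:=\Gamma_0U^{2e^{-L/p}}$. In particular $\|\Cov_R\Psi\|_p\le\Gamma/(0.8\beta)$.

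Let $m'=\E_{P'}[\phi\Psi]/\E_{P'}\phi$. Applying Jensen's inequality in each direction gives
\[
0.8\beta\|m'-m_L\|^2\le\|\Sigma_L\|_\op\le\Gamma,\qquad0.8\|m'-\E_{P'}\Psi\|^2\le\tau.
\]
So $\|m_L-\E_{P'}\Psi\|^2\le3\Gamma/\beta$. The matrix in the lemma is $\Cov_R\Psi$ plus the outer square of $m_L-\E_{P'}\Psi$. Its Schatten norm is therefore at most $5\Gamma/\beta$, as claimed.

\emph{Implementation.} Put $Y=2FUL/\beta$. Both $s_j(y)$ and $\tr\Sigma_j^p$ are sums of $F^p$ products of at most $p+1$ factors. Each factor is an entry of $\Sigma_j$ or of $\Psi(y)-\Psi(y_j)$, and is at most $2U^2$ in absolute value. Also, $1/T_j$ is at most $1$ and is a $1$-Lipschitz function of $\tr\Sigma_j^p$. So it suffices to loop over the products with $p$ counters, obtaining each factor with error and failure probability $Y^{-O(p)}$.

An entry of $\Sigma_j$ is determined by $\E_{Q'}\phi_j\ge0.8\beta$ and three expectations of the forms $\E_{Q'}[\phi_j\Psi_a]$ and $\E_{Q'}[\phi_j\Psi_a\Psi_b]$. By Hoeffding's inequality, running averages over $Y^{O(p)}$ fresh points estimate these well enough. Each such point is passed through tests $0,\dots,j-1$ and then discarded. So one test makes $Y^{O(p)}$ calls to earlier tests, and the recursion has depth at most $L$. Each level holds one point and $O(p)$ counters and scalars. All loop lengths are fixed in advance, so the resource bounds hold for any anchors.
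\end{proof}

\section{Complete Details: Matching the Cumulants}\label{app:match}
\begin{proof}[Proof of Lemma~\ref{lem:match}]
Let $\cB=\{\|x\|\le6\sqrt d\}$, so that $P(\cB)\ge15/16$. We use induction on $q$. For $q=0$, accept exactly the points of $\cB$.

For $q\ge1$, put $\delta'=\delta/(5q^2)$, and let $R'$ be the law given by the case $(q-1,\delta')$. We filter the original stream afresh, using the features
\[
\Psi(x)=\big(H_1^{R'}(x),\dots,H_q^{R'}(x)\big).
\]
Each entry of $\Psi$ is a polynomial of bounded degree in $x$ and the moments of $R'$. So on $\cB$ we have $\|\Psi\|\le U=\poly(d)$. Using the test for $R'$, each entry can be estimated to any inverse polynomial accuracy in time $\poly(d)$ and $O(d)$ words.

Let $g=\exp(\psi_P-\psi_{R'})$. By the induction hypothesis, the coefficient tensors of $g$ and of $1/g$ in degrees below $q$ have norm $O(d^{q\delta'})$. We have
\[
e^{\ip vx-\psi_{R'}(v)}=e^{\ip vx-\psi_P(v)}\,g(v).
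\]
So for $s\le q$, the tensor $H_s^{R'}$ is a constant plus a sum of symmetrized products. Each product has one factor $H_j^P$ with $j\ge1$, and one coefficient of $g$ of degree $s-j<q$. By Lemma~\ref{lem:cum}(i), $\|\Cov_P\Psi\|_\op=O(d^{2q\delta'})$. Take $p=\lceil1/\delta'\rceil$. As $\Psi$ has $O(d^q)$ entries, $\|\Cov_P\Psi\|_p\le\tau$ for an explicit $\tau=O(d^{3q\delta'})$.

Choose a constant $L$ with $U^{2e^{-L/p}}\le d^{\delta'}$, and take $A_0\ge1/\delta'$, so that $1/\alpha\le d^{\delta'}$. Apply Lemma~\ref{lem:filter} with $\beta=\alpha$. With probability at least $(\alpha/2)^L$, it gives a test with $\E_P\phi\ge0.8$ and
\[
\|\E_R\Psi-\E_P\Psi\|^2=O\big(d^{(3q+2)\delta'}\big).
\]
Up to factorials, the entries of $\E_R\Psi-\E_P\Psi$ are the coefficients of $\exp(\psi_R-\psi_{R'})-g$ in degrees $1,\dots,q$. This series has no constant term. So multiplying it by $1/g$ involves, up to degree $q$, only coefficients of $1/g$ of degree below $q$. The product is $\exp(\psi_R-\psi_P)-1$, and its coefficients up to degree $q$ thus have norm $O(d^{4q\delta'})$. Taking the logarithm gives
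\[
\|\kappa_s(R)-\kappa_s(P)\|=O\big(d^{4q^2\delta'}\big)\le d^\delta\qquad(1\le s\le q),
\]
once $A_0$, and hence $d$, is large enough. Enlarging $A_0$ also gives the stated success probability. All tests are nested to constant depth, so the time is $\poly(d)$ and the memory is $O(d)$ words.
\end{proof}

\section{Complete Details: Streaming Updates}\label{app:update}
\begin{proof}[Proof of Theorem~\ref{thm:update}]
Let $V_i$ be the set of points assigned to seed $i$. For $j\ne i$, let $v$ be the unit vector along $\mu_i^0-\mu_j^0$. Every $x\in V_i$ satisfies
\[
\ip v{x-\mu_j^\star}\ge\tfrac12\|\mu_i^0-\mu_j^0\|-C/20\ge0.4\,C_{ij}.
\]
By~\eqref{eq:basic}, $p_{ji}:=P_j(V_i)\le6e^{-0.4C_{ij}}$. The assumption on $C$ gives $e^{-C/5}\le\alpha^3$ and $Q(V_i)\ge w_i/2$. By Chernoff's bound, with probability $0.99$ we have $N_i\ge w_iN/4$ for all $i$.

Let $\xi_i=\mathbf 1\{x\in V_i\}(x-\mu_i^\star)$ for $x\sim Q$. Since $\Cov P_j\preceq I$, every event $A$ satisfies $\|\E_{P_j}[\mathbf 1_A(x-\mu_j^\star)]\|\le\sqrt{P_j(A)}$. Apply this to $V_i$ when $j\ne i$, and to its complement when $j=i$. Together with the fourth moment bound in~\eqref{eq:basic}, this gives
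\begin{align*}
\|\E\xi_i\|&\le\Big(\sum_{j\ne i}p_{ij}\Big)^{1/2}+\max_{j\ne i}\big(C_{ij}p_{ji}+\sqrt{p_{ji}}\big)=O\big(\sqrt k\,e^{-C/5}\big),\\
\E\|\xi_i\|^2&\le w_id+2\max_{j\ne i}\big(C_{ij}^2p_{ji}+d\sqrt{5p_{ji}}\big)=O(w_id).
\end{align*}
Let $\bar\xi_i$ be the average of $\xi_i$ over the $N$ points, so that $\widehat\mu_i-\mu_i^\star=(N/N_i)\bar\xi_i$. When all $N_i\ge w_iN/4$,
\[
\sum_iw_i\|\widehat\mu_i-\mu_i^\star\|^2\le\sum_i\frac{16}{w_i}\|\bar\xi_i\|^2.
\]
The right side has expectation $O(dk/N+k^2\alpha^{-1}e^{-2C/5})=O(dk/N+e^{-C/5})$. Markov's inequality completes the proof.
\end{proof}

\end{document}
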